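\documentclass{article}

\usepackage{amsthm, amssymb, amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\gns}{\mathrm{GNS}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Gaussian Surface Area and Noise Sensitivity Bounds for Degree-$d$ Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

We give a short proof of Kane's sharp bounds \cite{Kane} for a degree-$d$ polynomial threshold function $\sgn(p)$. They say that its Gaussian noise sensitivity is at most $\frac{d}{\pi}\arcsin\sqrt{2\epsilon-\epsilon^2}$ and that its Gaussian surface area is at most $\frac{d}{\sqrt{2\pi}}$. We obtain each bound directly from the fact that an ellipse enters the region $\{p\geq 0\}$ at most $d$ times per turn. The zero set of $p$ may have arbitrary singularities.

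Much of the interest in these quantities comes from agnostic learning \cite{KOS}. Weaker bounds on the noise sensitivity were first found in \cite{DRST} and \cite{HKM}. Kane reached the sharp one by counting sign changes along a random ellipse. He then deduced the surface area bound in three further steps: a $\chi^2$ estimate for the effect of a dilation, a comparison of additive with rotational noise, and a local approximation of the boundary by hyperplanes, which in the arXiv version is stated for smooth boundaries.

Our main simplification is to remove all three steps. We follow the \emph{distance} to the region from a point moving on the ellipse. At almost every position outside the region the mean speed of approach is exactly $1/\sqrt{2\pi}$, whatever the shape of the boundary. On the other hand, each entry accounts for a distance $\delta$ covered inside a thin shell of width $\delta$. Comparing the two gives the volume of the shell, with no error term to estimate. We quote two textbook theorems, those of Rademacher and of Tarski and Seidenberg. The second supplies only the finiteness needed to take a limit, and has no effect on the constant.

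The ellipse and the count of zeros on it are taken from \cite{Kane}. Our proof of the noise sensitivity bound is Kane's argument, with one average in place of his long chain of rotations, and we claim no new idea there. Using the independence of position and velocity on this ellipse is a device of Maurey and Pisier \cite{Pisier}; see \cite{Ledoux} for the related bound on noise sensitivity by surface area, and \cite{EI} for another application to polynomials. The identity we arrive at is a formula of Crofton and Rice type, which for regular domains is a case of the Gaussian kinematic formula \cite{Taylor}. Controlling neighborhoods by semialgebraic finiteness is also a familiar idea \cite{YC}. What we add is the derivation through the distance function, which starts from the definition of surface area and never examines the boundary.

On the hypercube, the asymptotic form of the Gotsman--Linial conjecture \cite{GL} is the subject of the recent preprint \cite{OpenAI}, which bounds the average sensitivity by $8d\sqrt n$. That estimate does not give the sharp Gaussian constants, and we do not use it.

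\subsection{Basic Definitions}

Throughout, $X$ and $Y$ are independent standard Gaussian vectors in $\R^n$, and $\gamma$ is their common law. For $f:\R^n\to\{-1,1\}$ and $0\leq\epsilon\leq1$, the Gaussian noise sensitivity is
$$
\gns_\epsilon(f):=\Pr\Big(f(X)\neq f\big((1-\epsilon)X+\sqrt{2\epsilon-\epsilon^2}\,Y\big)\Big).
$$
Writing $A_\delta=\{x:\dist(x,A)\leq\delta\}$, the Gaussian surface area is
$$
\Gamma(A):=\liminf_{\delta\downarrow0}\frac{\gamma(A_\delta\setminus A)}{\delta},
\qquad \Gamma(f):=\Gamma(f^{-1}(1)).
$$

A degree-$d$ polynomial threshold function is a function $f=\sgn(p)$, where $p$ is a real polynomial of degree at most $d$. Both quantities vanish for constant $f$, so we assume that $f$ is not constant. We take $\sgn(0)=1$, and from now on $A$ denotes the nonempty closed set
$$
A:=f^{-1}(1)=\{p\geq0\}.
$$
The choice $\sgn(0)=-1$ would remove a null set from $A$. This preserves $\gns_\epsilon$ and cannot increase $\gamma(A_\delta\setminus A)$, so our bounds cover that convention too.

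\subsection{Statement of Results}

Call $p$ a \emph{simple product} if it is a product of $d$ nonzero homogeneous linear functions, no two of them proportional.

\begin{thm}[Kane]\label{ns}
Every degree-$d$ polynomial threshold function $f=\sgn(p)$ satisfies
$$
\gns_\epsilon(f)\leq\frac{d\arcsin\sqrt{2\epsilon-\epsilon^2}}{\pi}.
$$
For a simple product, both sides are asymptotic to $d\sqrt{2\epsilon}/\pi$ as $\epsilon\to0$.
\end{thm}

\begin{thm}[Kane]\label{area}
Every degree-$d$ polynomial threshold function $f=\sgn(p)$ satisfies $\Gamma(f)\leq d/\sqrt{2\pi}$. For a simple product, equality holds.
\end{thm}

For a simple product $A$ is the closure of $\{p>0\}$, so the sharpness statements do not depend on $\sgn(0)$ either. We prove Theorem \ref{ns} in Section 2 and Theorem \ref{area} in Section 3, and finish with two remarks in Section 4.

\section{Proof of the Noise Sensitivity Bound}

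For $t$ on the circle $\R/2\pi\mathbb{Z}$, consider the position and velocity
$$
X_t=X\cos t+Y\sin t,\qquad X_t'=-X\sin t+Y\cos t.
$$
By rotation invariance, $(X_t,X_t')$ has the same law as $(X,Y)$ for each $t$.

If $q$ is a polynomial of degree at most $k$, then $e^{ikt}q(X_t,X_t')$ is a polynomial of degree at most $2k$ in $e^{it}$. Hence
\begin{equation}\label{zeros}
t\mapsto q(X_t,X_t')\ \text{ vanishes identically or has at most $2k$ zeros.}
\end{equation}
Call a point $b$ of the circle an \emph{entry} if $X_b\in A$ but $X_t\notin A$ for all $t$ in some arc $(b-\eta,b)$. Let $K$ be the number of entries.

\begin{lem}\label{entries}
For all $X$ and $Y$ we have $K\leq d$.
\end{lem}
\begin{proof}
Suppose that $K>0$. By (\ref{zeros}), the set where $p(X_t)<0$ has finitely many components. They are open arcs, and the entries are their right endpoints. For small $c>0$, the function $p(X_t)+c$ is positive at both ends of each arc and negative somewhere inside it. It thus has at least $2K$ zeros, and (\ref{zeros}) gives $2K\leq2d$.
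\end{proof}

\begin{proof}[Proof of Theorem \ref{ns}]
Put $\theta=\arcsin\sqrt{2\epsilon-\epsilon^2}$, so that $\gns_\epsilon(f)$ is the probability that exactly one of $X_0,X_\theta$ lies in $A$. The two cases are equally likely, since $X_0$ and $X_\theta$ have the same law. Also, the law of $(X_t,X_{t+\theta})$ does not depend on $t$. Averaging over $t$ gives
$$
\gns_\epsilon(f)=\frac1\pi\,\E|B|,\qquad B:=\{t:X_t\notin A,\ X_{t+\theta}\in A\},
$$
where $|B|$ is the length of $B$. If $t\in B$, there is an entry in $(t,t+\theta]$. So $|B|\leq K\theta\leq d\theta$, which is the required bound.

Now let $p=\ell_1\cdots\ell_d$ be a simple product. Almost surely each $\ell_i(X_t)$ has two simple zeros. Two factors share a zero only on the null event $\ell_i(X)\ell_j(Y)=\ell_j(X)\ell_i(Y)$. Thus almost surely $p(X_t)$ has $2d$ simple zeros, $K=d$, and $|B|=d\theta$ once $\theta$ is smaller than every gap between zeros. By bounded convergence, $\gns_\epsilon(f)\sim d\theta/\pi\sim d\sqrt{2\epsilon}/\pi$.
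\end{proof}

\section{Proof of the Gaussian Surface Area Bound}

We use the following standard facts.
\begin{itemize}
\item \emph{Rademacher} \cite[Section 3.1]{EG}. A Lipschitz function on $\R^n$ is differentiable almost everywhere.
\item \emph{Tarski--Seidenberg} \cite[Proposition 2.2.4]{BCR}. Suppose that a subset of $\R^m$ is defined by a finite formula built from real polynomial inequalities, Boolean operations, and quantifiers over real variables. Then membership in it is determined by the signs ($+$, $0$ or $-$) of finitely many polynomials on $\R^m$.
\end{itemize}

Let $\rho(x)=\dist(x,A)$. This function is $1$-Lipschitz, and it decreases at unit rate as $x\notin A$ moves toward a nearest point of $A$. Hence $|\nabla\rho|=1$ almost everywhere outside $A$. Define the \emph{speed of approach} at position $x$ and velocity $v$ by
$$
s(x,v):=\max\{0,-\nabla\rho(x)\cdot v\},
$$
with $s(x,v):=0$ if $\rho$ is not differentiable at $x$.

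\begin{lem}\label{finite}
There is a number $M$, depending only on $p$, such that for all $X$ and $Y$ we can cut $[0,2\pi]$ into at most $M$ intervals, in the interior of each of which $s(X_t,X_t')$ is always positive or always zero.
\end{lem}
\begin{proof}
Writing out the definitions of distance and derivative expresses the condition $s(x,v)>0$ by a formula of the kind above. It is therefore determined by the signs of finitely many polynomials $q_j(x,v)$. Cut at the zeros of those $q_j(X_t,X_t')$ that do not vanish identically. By (\ref{zeros}), there are at most $2\sum_j\deg q_j$ cuts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{area}]
Let $S=A_\delta\setminus A=\{0<\rho\leq\delta\}$, and let
$$
D_\delta:=\int_0^{2\pi}\one_S(X_t)\,s(X_t,X_t')\,dt
$$
be the progress made toward $A$ while inside $S$. We evaluate it in two ways.

First fix $t$. The vectors $X_t$ and $X_t'$ are independent standard Gaussians, and $\E\max\{0,u\cdot Y\}=1/\sqrt{2\pi}$ for any unit vector $u$. So the integrand has mean $\gamma(S)/\sqrt{2\pi}$, and
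\begin{equation}\label{mean}
\E D_\delta=\sqrt{2\pi}\;\gamma(A_\delta\setminus A).
\end{equation}

Next fix $X$ and $Y$, and consider the Lipschitz function $r(t)=\rho(X_t)$. Call an interval $[a,b]$ from Lemma \ref{finite} \emph{descending} if $s(X_t,X_t')>0$ in its interior. There the chain rule gives $r'(t)=-s(X_t,X_t')<0$, so
$$
\frac{D_\delta}{\delta}=\sum_{[a,b]\text{ descending}}\frac{\min\{r(a),\delta\}-\min\{r(b),\delta\}}{\delta}.
$$
Each term lies in $[0,1]$, so the sum is at most $M$. As $\delta\downarrow0$, a term tends to $1$ if $r(b)=0$, in which case $b$ is an entry, and to $0$ otherwise. Hence $D_\delta/\delta$ tends to a limit $L\leq K\leq d$. By (\ref{mean}) and bounded convergence,
$$
\Gamma(f)=\lim_{\delta\downarrow0}\frac{\gamma(A_\delta\setminus A)}{\delta}=\frac{\E L}{\sqrt{2\pi}}\leq\frac{d}{\sqrt{2\pi}}.
$$

For the equality case we check that $L=K$ almost surely. By Fubini's theorem, almost surely $\rho$ is differentiable at $X_t$ for almost every $t$. Then $r$ is nondecreasing on every interval that is not descending. Since $r$ falls to its minimum value $0$ at an entry, each entry is the right endpoint of a descending interval, and $L=K$. For a simple product we have already seen that $K=d$ almost surely.
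\end{proof}

\section{Conclusion}

The argument shows that the lower limit defining $\Gamma(A)$ is a true limit, and that
$$
\Gamma(A)=\frac{\E K}{\sqrt{2\pi}}.
$$
This holds even when the surface area cannot be recovered from the noise sensitivity. For $p=-x_1^2$ the set $A$ is a hyperplane and the noise sensitivity is zero, while $K=2$ almost surely and $\Gamma(A)=2/\sqrt{2\pi}$.

Lemma \ref{finite} is there to control near misses, in which the ellipse comes within $\delta$ of $A$ and leaves without entering. Their contribution vanishes in the limit, which is why the size of $M$ never matters. For the same reason, the proof does not by itself give a dimension-free bound on $\gamma(A_\delta\setminus A)/\delta$ at a fixed width $\delta$.

\end{document}
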